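\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\mean}{\mathcal{M}}

\title{\LARGE\bf Sharp Convergence Rates of the Primal-Dual Gradient Flow for Distributed Support Vector Machines on Large Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the convergence rate of the primal-dual gradient flow for distributed support vector machines is determined for large datasets. For $n$ independent samples in dimension $d$ with a regular density at the margin, the classifier of every node at time $t$ is within $O(1/t+d\log n/n)$ of the optimum, for every partition of the data. The exponent cannot be improved. In fixed dimension, and up to times of order $n/(\log n)^d$, the Krasovskii storage function is of exact order $t^{-3}$ and the number of multipliers that have not reached their optimal values is of exact order $n/t$. The same laws hold for the last iterate of the primal-dual hybrid gradient method with a constant step. The upper bounds need no strict convexity, because the damping is supplied by the projections.
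\end{abstract}

\section{Introduction}
A support vector machine (SVM) fits a linear classifier by minimizing a regularized hinge loss \cite{cortes}. When the training set is too large for one machine, it is divided among the nodes of a network, and the nodes agree on a classifier by exchanging their current estimates \cite{forero}. Bansode, Bahadure and Singh \cite{bansode} proposed to do this with the Arrow-Hurwicz-Uzawa gradient flow. They studied the flow through passivity, taking the squared speed of the state as a Krasovskii storage function. Their motivation is the size of the dataset, but their analysis gives no rate. It leaves open how long training takes, and what happens to this time as the dataset grows.

\subsection{Relevant Literature}
Krasovskii functions for primal-dual dynamics appear in \cite{feijer}, and are applied to a centralized SVM in \cite{kosaraju}. Convergence under strict convexity is proved in \cite{cherukuri}. Without it the flow may oscillate forever \cite{holding}, and the SVM Lagrangian is not strictly convex in the common bias. Exponential stability is proved in \cite{qu} under strong convexity and a constraint matrix of full row rank. The rank condition fails for the matrix of samples once they outnumber the variables.

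The standard sampled version of the flow is the primal-dual hybrid gradient method (PDHG) \cite{cp,condat,vu}. It is a proximal point method \cite{he}, so its squared residual after $t$ steps is $O(1/t)$, and this exponent is tight for general proximal point iterations \cite{davis}. Its averaged iterates have gap $O(1/t)$. The accelerated variant of \cite{cp} uses varying steps and requires strong convexity in all primal variables. For polyhedral problems, a slow phase in which the active set is identified is followed by a linear phase \cite{lu,diaz}. The bounds on both phases involve condition measures of the individual instance. Data-dependent iteration bounds for SVMs are studied in \cite{hough}.

\subsection{Motivation and Contribution}
On a large dataset many samples lie very close to the margin, and the slow phase lasts far longer than is needed to reach statistical accuracy. This paper finds the law of that phase. Let $u_j=(w_j,b_j)$ be the classifier at node $j$, and let $u^*$ be an SVM solution for the pooled data. For independent samples with a regular density at the margin, the following hold with high probability.
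\begin{enumerate}
\item For all $t>0$ and every partition of the data,
\[
\max_j|u_j(t)-u^*|\le C\Big(\frac1t+\frac{d\log n}{n}\Big),
\]
with $C$ independent of $n$ and $d$. The objective error is bounded by the square of the right side. No averaging is used, and the order $1/t$ is attained (Theorem \ref{thm:main}).
\item In fixed dimension, for a partition independent of the data and equal initial multipliers, the storage function, the dual gap and the fraction of unsettled multipliers have the exact orders $t^{-3}$, $t^{-2}$ and $t^{-1}$ until $t$ is nearly $n$ (Theorem \ref{thm:exact}).
\item Both statements hold for PDHG with a constant step, whose squared residual is thus of order $t^{-3}$ in place of the general $O(1/t)$. The upper bounds extend to linear programs such as median regression (Corollary \ref{cor:lp}).
\end{enumerate}

The difficulty is that the common bias has no friction. The mechanism that replaces friction is the following. A multiplier pressed against an end of its interval absorbs energy from any oscillation that lifts it off, and a large dataset contains such multipliers at every scale down to about $1/n$. Proposition \ref{prop:contract}, the main step, makes this quantitative by applying incremental passivity to all time shifts of one trajectory.

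The hypotheses on the data are of a familiar type. Bounds on the mass near a switching surface, and the error bounds they give, are used in classification \cite{mammen} and in bang-bang control \cite{wachsmuth}. Quadratic growth of the population hinge risk is used in \cite{koo}. Damping by a continuum of saturating elements is classical in the theory of hysteresis \cite{krejci}. There the elements share an input and differ in their thresholds, whereas here they differ in their drifts.

Section \ref{sec:prel} states the problem and the hypotheses. Sections \ref{sec:lag} and \ref{sec:dyn} give the Lagrangian and the dynamics. Section \ref{sec:pass} collects their passivity properties, and Section \ref{sec:rate} proves the rate. Section \ref{sec:random} treats random data and proves the lower bounds. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Support Vector Machine problem}
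Write $\En$ for the average over $i=1,\dots,n$, and $\Pn$ for the fraction of indices with a given property. For sample-indexed vectors put $\norm{\theta}^2=\En\theta^2$ and $\norm{\theta}_1=\En|\theta|$. The problem is to minimize
\begin{equation}\label{eq:F}
F(u)=\tfrac12u^TRu+\En(g-a^Tu)_+,\qquad u\in\mathbb R^p,
\end{equation}
where $R$ is symmetric positive semidefinite, $|a_i|\le2$ and $|g_i|\le1$. For samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $|x_i|\le1$, the soft-margin SVM is the case
\begin{equation}\label{eq:svm}
\begin{gathered}
u=(w,b),\quad a_i=y_i(x_i,1),\quad g_i=1,\\
R=\operatorname{diag}(\lambda I_d,0),\quad\lambda>0.
\end{gathered}
\end{equation}
The parameter $\lambda$ is held fixed as $n$ grows.

Fix a minimizer $u^*$ and put $r_i=g_i-a_i^Tu^*$. By optimality there is $\theta^*\in[0,1]^n$ such that $Ru^*=\En[\theta^*a]$, with $\theta_i^*=1$ if $r_i>0$ and $\theta_i^*=0$ if $r_i<0$. For $e=u-u^*$ and $q=g-a^Tu=r-a^Te$, this gives
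\begin{equation}\label{eq:excess}
F(u)-F(u^*)=\tfrac12e^TRe+\En[q_+-\theta^*q].
\end{equation}
Each term of the last average lies in $[0,|q_i|]$. It equals $|q_i|$ if $q_ir_i<0$, and vanishes if $|r_i|>2|e|$. The dual gap of $\theta\in[0,1]^n$ is
\[
D(\theta)=\En[r(\theta^*-\theta)]=\En\big[|r|\,|\theta-\theta^*|\big].
\]

\subsection{Distributed Support Vector Machines}
\subsubsection{Data Partitioning}
The network is a connected undirected graph $G$ with $m$ nodes. Node $j$ stores the samples indexed by $S_j$, and $j(i)$ denotes the node that stores sample $i$. The nodes keep copies $U=(u_1,\dots,u_m)$ of the classifier. Consensus is the constraint $LU=0$, where the Laplacian $L$ of $G$ acts blockwise.

\subsubsection{Regularity of the Data}
The pooled dataset is called \emph{regular above the scale} $s_0$, with constants $M,\kappa,\delta>0$, if $0<s_0\le\delta$ and the following hold.
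\begin{itemize}
\item[(A1)] $\Pn(|g-a^Tu|\le s)\le Ms$ whenever $s\ge s_0$ and $(u-u^*)^TR(u-u^*)\le\delta^2$.
\item[(A2)] $F(u)-F(u^*)\ge\kappa|u-u^*|^2$ whenever $s_0\le|u-u^*|\le\delta$.
\end{itemize}
Nothing is required below the scale $s_0$. In particular, no rank, uniqueness or strict complementarity condition is imposed. Proposition \ref{prop:random} verifies (A1) and (A2) for random data, with $s_0$ of order $d\log n/n$.

\section{Problem Formulation}
\subsection{Lagrangian of the Distributed Problem}\label{sec:lag}
With dual variable $Z=(\alpha,\theta)\in\mathbb R^{mp}\times[0,1]^n$, the Lagrangian is
\begin{equation}\label{eq:lag}
\Lag(U,Z)=\tfrac12\ip{U}{QU}+\ip{Z}{\mathbf g-BU},
\end{equation}
where $Q=m^{-1}I_m\otimes R+L$, $\mathbf g=(0,g)$, and
\[
BU=\big(-LU,\ (a_i^Tu_{j(i)})_{i\le n}\big).
\]
The inner product in $\theta$ is the normalized one, so that
\[
(B^*Z)_j=-(L\alpha)_j+\frac1n\sum_{i\in S_j}\theta_ia_i .
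\]
Let $U^*=(u^*,\dots,u^*)$. The equation $QU^*=B^*(\alpha^*,\theta^*)$ can be solved for $\alpha^*$, because the sum of its blocks is $Ru^*=\En[\theta^*a]$. Take the solution of least norm. Then $\zeta^*=(U^*,Z^*)$, with $Z^*=(\alpha^*,\theta^*)$, is a saddle point.

\begin{remark}\label{rem:slack}
This is the augmented Lagrangian of \cite{bansode}, normalized by the sample size and with the slack variables eliminated in the usual way. The elimination confines each multiplier to an interval. All results below concern this form. In the dynamics as printed in \cite{bansode}, the multiplier of a slack variable grows whenever that slack is positive, so those dynamics have no equilibrium on nonseparable data.
\end{remark}

\subsection{Primal-dual dynamics}\label{sec:dyn}
The gradient flow of \eqref{eq:lag} is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot u_j&=-\frac{Ru_j}{m}-(LU+L\alpha)_j+\frac1n\sum_{i\in S_j}\theta_ia_i,\\
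\dot\alpha_j&=(LU)_j,\qquad
\dot\theta_i=\big[g_i-a_i^Tu_{j(i)}\big]_{\theta_i}.
\end{aligned}
\end{equation}
Here $[\cdot]_{\theta_i}$ replaces by zero a velocity that points out of $[0,1]$. The flow is generated by a maximal monotone operator. Hence from every initial state it has a unique Lipschitz solution $\zeta=(U,Z)$, whose right derivative exists and satisfies \eqref{eq:flow} at every time \cite[Th.~3.1]{brezis}.

The sampled version with step $h>0$ is PDHG in the form of \cite{condat,vu}:
\begin{equation}\label{eq:pdhg}
\begin{aligned}
U^+&=U+h(B^*Z-QU),\\
Z^+&=\operatorname{Proj}\big(Z+h(\mathbf g-B(2U^+-U))\big),
\end{aligned}
\end{equation}
where the projection clips each $\theta_i$ to $[0,1]$. Each step advances time by $h$. The value $h=0$ stands for the flow, and it is assumed throughout that
\[
0\le h\le h_0:=(2\norm R+4\norm L+4)^{-1}.
\]
This ensures $h(\norm Q+\norm B)\le\frac12$.

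\subsubsection{Common form of the two dynamics}
If $h>0$, all times and lags are multiples of $h$, and
\[
\dot f(t)=\frac{f(t)-f(t-h)}{h},\qquad
\int_{t_0}^{t_1}f=h\sum_{t_0<t\le t_1}f(t).
\]
For $t\ge h$, both dynamics then read
\begin{equation}\label{eq:common}
\begin{aligned}
\dot U(t)&=(B^*Z-QU)(t-h),\\
\dot Z(t)&=\mathbf g-B(U+h\dot U)(t)-\nu(t).
\end{aligned}
\end{equation}
Here $\nu=(0,N)$ is the reaction of the projection: $N_i>0$ only if $\theta_i=1$, and $N_i<0$ only if $\theta_i=0$. Equivalently,
\begin{equation}\label{eq:P}
P\dot\zeta=\begin{pmatrix}B^*Z-QU\\ \mathbf g-BU-\nu\end{pmatrix},\quad
P=\begin{pmatrix}I-hQ&hB^*\\ hB&I\end{pmatrix},
\end{equation}
with everything evaluated at time $t$, and $\frac12I\preceq P\preceq\frac32I$. The Krasovskii storage function is
\[
V(t)=\norm{\dot\zeta(t)}_P^2=\ip{\dot\zeta(t)}{P\dot\zeta(t)}.
\]
By \eqref{eq:P}, it is comparable to the squared residual in the optimality conditions.

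Each $\theta_i$ is an integrator limited to $[0,1]$, with input
\begin{equation}\label{eq:input}
r_i-a_i^T(U+h\dot U-U^*)_{j(i)}.
\end{equation}
Two such integrators $\vartheta,\vartheta'$ with inputs $f,f'$ satisfy
\begin{equation}\label{eq:compare}
|\vartheta(t)-\vartheta'(t)|\le|\vartheta(0)-\vartheta'(0)|+\int_0^t|f-f'|,
\end{equation}
since the projection never increases their distance.

\subsubsection{Constants}
In Sections \ref{sec:pass} and \ref{sec:rate}, (A1) and (A2) are assumed. The constants $c,C>0$, and those implied by $\lesssim$, depend only on $G$, on $M,\kappa,\delta$, on the extreme nonzero eigenvalues of $R$, and on a bound for $|u^*|+\norm{U(0)}+\norm{\alpha(0)}$. They do not depend on $n$, $p$, $s_0$, $h$, $\theta(0)$ or the partition.

\subsection{Passivity based analysis of the dynamics}\label{sec:pass}
\subsubsection{The network is incrementally passive}
\begin{proposition}\label{prop:pass}
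Any two solutions satisfy, for $0\le t_0\le t_1$,
\begin{multline}\label{eq:pass}
\int_{t_0}^{t_1}\Big(\norm{U-U'}_Q^2+\En\big[(|N|+|N'|)|\theta-\theta'|\big]\Big)\\
\le\tfrac12\norm{(\zeta-\zeta')(t_0)}_P^2-\tfrac12\norm{(\zeta-\zeta')(t_1)}_P^2 .
\end{multline}
Consequently $\norm{\zeta(t)}\lesssim1$, the function $V$ is nonincreasing, $V(h)\lesssim1$, and for $t_0\ge h$,
\begin{equation}\label{eq:friction}
\int_0^\infty\norm{U-U^*}_Q^2\lesssim1,\qquad
\int_{t_0}^\infty\norm{\dot U}_Q^2\le V(t_0).
\end{equation}
\end{proposition}
\begin{proof}
Subtract the two copies of \eqref{eq:P} and take the inner product with $\eta=\zeta-\zeta'$. The terms containing $B$ on the right cancel. By the sign conditions on $N$ and $N'$,
\[
(N_i-N_i')(\theta_i-\theta_i')=(|N_i|+|N_i'|)|\theta_i-\theta_i'|.
\]
Moreover $\ip{P\dot\eta}{\eta}$ is at least the derivative of $\frac12\norm\eta_P^2$, also when $h>0$. Integration gives \eqref{eq:pass}.

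The choice $\zeta'=\zeta^*$, $N'=r$ gives boundedness and the first part of \eqref{eq:friction}. Next take $\zeta'=\zeta(\cdot+\sigma)$ and divide by $\sigma^2$, with $\sigma=h$ if $h>0$ and $\sigma\downarrow0$ if $h=0$. This gives the monotonicity of $V$ and the second part of \eqref{eq:friction}. The bound on $V(h)$ is read off from \eqref{eq:flow} or \eqref{eq:pdhg}.
\end{proof}

\subsubsection{The storage function controls the error}
\begin{proposition}\label{prop:error}
At every time $t\ge h$,
\begin{gather}
\norm{U-U^*}+\sqrt{D(\theta)}\lesssim V^{1/3}+s_0,\label{eq:error}\\
\norm{\theta-\theta^*}^2\le\norm{\theta-\theta^*}_1\lesssim\sqrt{D(\theta)}+s_0.\label{eq:l1}
\end{gather}
\end{proposition}
\begin{proof}
For $s\ge s_0$, (A1) gives $\norm{\theta-\theta^*}_1\le Ms+D/s$. The choice $s=\sqrt D+s_0$ proves \eqref{eq:l1}.

Let $u$ be the average of $u_1,\dots,u_m$, and put $e=u-u^*$ and $q=r-a^Te$. The $\alpha$-block of \eqref{eq:P} gives $\norm{LU}\lesssim\sqrt V$, hence $|u_j-u|\lesssim\sqrt V$. The $\theta$-block then gives $\norm{q-N}\lesssim\sqrt V$. Summing the primal blocks over the nodes gives
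\begin{equation}\label{eq:sum}
\big|Re-\En[(\theta-\theta^*)a]\big|\lesssim\sqrt V.
\end{equation}
Let $\hat\theta_i$ be the indicator of $q_i>0$. Since $N_i(\hat\theta_i-\theta_i)\le0$,
\begin{align*}
\En[(\hat\theta-\theta)q]&\le C\sqrt V\,\norm{\hat\theta-\theta},\\
\En[(\theta-\theta^*)q]&\le-D-e^TRe+C\sqrt V\,|e|,
\end{align*}
where the second line uses \eqref{eq:sum}. Adding these and using \eqref{eq:excess},
\[
F(u)-F(u^*)+D\lesssim\sqrt V\big(|e|+\norm{\hat\theta-\theta}\big).
\]
Put $\chi=|e|+\sqrt D+s_0$, which is bounded. By (A1), $\norm{\hat\theta-\theta^*}^2\le\Pn(|r|\le2\chi)\lesssim\chi$. Together with \eqref{eq:l1}, this bounds the right side by $C\sqrt{V\chi}$.

By (A2), convexity and the boundedness of $e$, one has $|e|^2\lesssim F(u)-F(u^*)+s_0^2$. Therefore $\chi^2\lesssim\sqrt{V\chi}+s_0^2$, and so $\chi\lesssim V^{1/3}+s_0$. Since $\sqrt V\lesssim V^{1/3}$, \eqref{eq:error} follows.
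\end{proof}

\subsubsection{The primal speed controls the dual speed}
\begin{lemma}\label{lem:equi}
Let $(\zeta,\nu)$ satisfy the linear equations \eqref{eq:common}, with no sign condition on $\nu$. Then
\begin{equation}\label{eq:equi}
\tfrac12\norm{\dot Z}^2\le2\norm{\dot U}^2+\dot\Lag-\ip{\nu}{\dot Z},
\end{equation}
where $\dot\Lag$ is the derivative of $\Lag(\zeta(t))$. For a solution of the dynamics, $\ip{\nu}{\dot Z}\ge0$.
\end{lemma}
\begin{proof}
Changing first $U$ and then $Z$ in \eqref{eq:lag} gives the identity
\[
\dot\Lag=-\norm{\dot U}^2+\tfrac h2\norm{\dot U}_Q^2+\ip{\dot Z}{\dot Z+\nu+hB\dot U}.
\]
Now use $h\norm B\le\frac12$. For the last claim, a multiplier with $N_i\ne0$ is either at rest or has just moved in the direction of $N_i$.
\end{proof}

\subsection{Convergence rate of the network}\label{sec:rate}
Fix a constant $k_0\ge1$ with $V(h)\le k_0^3$.

\begin{proposition}\label{prop:contract}
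There are constants $\Lambda$ and $C$ with the following property. If $t_0\ge h$, $\Lambda s_0\le k\le k_0$ and $V(t_0)\le k^3$, then $V(t)\le k^3/8$ for all $t\ge t_0+C/k$.
\end{proposition}
\begin{proof}
The number $\Lambda\ge k_0$ is chosen at the end, and the implied constants do not depend on it. By Propositions \ref{prop:pass} and \ref{prop:error}, for all $t\ge t_0$,
\begin{equation}\label{eq:scales}
\norm{\dot\zeta}\lesssim k^{3/2},\qquad
\norm{U-U^*}\lesssim k,\qquad D\lesssim k^2.
\end{equation}
By \eqref{eq:P}, also $\norm{B^*(Z-Z^*)}\lesssim k$. Now
\begin{multline*}
\Lag(\zeta)-\Lag(\zeta^*)=\tfrac12\norm{U-U^*}_Q^2-D\\
-\ip{B^*(Z-Z^*)}{U-U^*},
\end{multline*}
and $U$, $D$ and $B^*Z$ are affine in $\zeta$. Hence
\begin{equation}\label{eq:Lsmall}
|\Lag-\Lag(\zeta^*)|\lesssim k^2
\end{equation}
at every state $\zeta(t)$ with $t\ge t_0$, and at every average of such states.

Let $\tau$ be the smallest time with $\tau\ge\Lambda k^{-1/2}$, and $T$ the smallest time with $T\ge\Lambda\tau^2$. Then $1\le\tau\le2\Lambda k^{-1/2}$. Put $t_1=t_0+\tau$, and let $\mean$ denote the time average over $(t_1,t_1+T]$. For a lag $0<\sigma\le\tau$ define
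\[
\Delta_\sigma(t)=\theta(t)-\theta(t-\sigma),\qquad
\bar f(t)=\frac1\sigma\int_{t-\sigma}^tf,
\]
and $\varepsilon_\sigma(t)=\En\big[|\bar N(t)|\,|\Delta_\sigma(t)|\big]$.

\emph{Step 1: multipliers under reaction move little.}
For $0\le\rho\le\tau$, apply \eqref{eq:pass} to $\zeta$ and its shift $\zeta'=\zeta(\cdot+\rho)$. Their distance at $t_0$ is at most $\rho k^{3/2}$, so
\begin{equation}\label{eq:shift}
\int_{t_0}^\infty\En\big[(|N|+|N'|)|\theta-\theta'|\big]\le\tfrac12\tau^2k^3 .
\end{equation}
The quantity $\varepsilon_\sigma(t)$ is at most the average, over $t'\in(t-\sigma,t]$, of
\[
\En\Big[|N(t')|\big(|\theta(t)-\theta(t')|+|\theta(t')-\theta(t-\sigma)|\big)\Big].
\]
Fix $t-t'$ and integrate over $t>t_1$. Each of the two terms is bounded by \eqref{eq:shift}, with $\rho=t-t'$ and $\rho=\sigma-(t-t')$ respectively. Thus
\begin{equation}\label{eq:step1}
\mean\varepsilon_\sigma\le\tau^2k^3/T\le k^3/\Lambda .
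\end{equation}

\emph{Step 2: the increments are small in mean square.}
The averaged pair $(\bar\zeta,\bar\nu)$ satisfies the linear equations \eqref{eq:common}, and the derivative of $\bar\zeta$ is $(\zeta(t)-\zeta(t-\sigma))/\sigma$. Apply \eqref{eq:equi} to this pair and multiply by $\sigma^2$. By \eqref{eq:scales}, \eqref{eq:Lsmall} and \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\mean\norm{\Delta_\sigma}^2\lesssim k^2+\frac{\sigma^2k^2}{T}+\frac{\sigma k^3}{\Lambda}\lesssim k^2 .
\end{equation}
Also $\norm{\Delta_\sigma}^2\lesssim\sigma^2k^3$ by \eqref{eq:scales}. The geometric mean of these two bounds, with weights $\frac34$ and $\frac14$, gives
\begin{equation}\label{eq:step2b}
\sigma^{-1}\mean\norm{\Delta_\sigma}^2\lesssim k^{9/4}\sigma^{-1/2}.
\end{equation}

\emph{Step 3: the increments are concentrated on few samples.}
Let $\tilde U$ be the average of $U+h\dot U$ over $(t-\sigma,t]$, and put $\tilde q_i=g_i-a_i^T\tilde u_{j(i)}$. Averaging \eqref{eq:common} gives $\tilde q=\Delta_\sigma/\sigma+\bar N$. Therefore
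\[
\En\big[|\tilde q|\,|\Delta_\sigma|\big]\le\norm{\Delta_\sigma}^2/\sigma+\varepsilon_\sigma .
\]
Put $s=k\Lambda^{-1/3}$, so that $s\ge s_0$. Call $t$ good if $\norm{\tilde U-U^*}_Q^2\le\delta^2/m$. At a good time, (A1) applies to each $\tilde u_j$, and so $\Pn(|\tilde q|\le s)\le mMs$. Splitting the samples according to whether $|\tilde q_i|\le s$,
\[
\norm{\Delta_\sigma}_1\le\sqrt{mMs}\,\norm{\Delta_\sigma}
+\frac{\norm{\Delta_\sigma}^2/\sigma+\varepsilon_\sigma}{s}.
\]
By \eqref{eq:friction} and Jensen's inequality, the remaining times have total measure $O(1)$. At those times $\norm{\Delta_\sigma}_1\lesssim\tau k^{3/2}$, so they contribute $O(k^{3/2}/\Lambda)$ to the time average. With \eqref{eq:step1}--\eqref{eq:step2b} and $k\le k_0$,
\[
\mean\norm{\Delta_\sigma}_1\lesssim\Lambda^{-1/6}k^{3/2}+\Lambda^{1/3}k^{5/4}\sigma^{-1/2}.
\]
The average of $\sigma^{-1/2}$ over $(0,\tau]$ is at most $2\Lambda^{-1/2}k^{1/4}$. Hence
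\begin{equation}\label{eq:step3}
\frac1\tau\int_0^\tau\mean\norm{\Delta_\sigma}_1\,d\sigma\lesssim\Lambda^{-1/6}k^{3/2}.
\end{equation}

\emph{Step 4: the frictionless motion is slow.}
Let $\Pi$ be the orthogonal projection on $\ker Q$. Since $\Pi Q=\Pi L=0$, the first equation of \eqref{eq:common} gives
\[
\norm{\Pi\dot U(t+h)-\Pi\dot U(t+h-\sigma)}\le2\norm{\Delta_\sigma(t)}_1 .
\]
The average of $\dot U(t+h-\sigma)$ over $\sigma\in(0,\tau]$ is $(U(t)-U(t-\tau))/\tau$, whose norm is $O(k^{3/2}/\Lambda)$. So \eqref{eq:step3} yields
\[
\mean\norm{\Pi\dot U(\cdot+h)}\lesssim\Lambda^{-1/6}k^{3/2}.
\]
Multiply by the bound $\norm{\dot U}\lesssim k^{3/2}$. By \eqref{eq:friction}, the component orthogonal to $\ker Q$ has mean square $O(k^3/T)$. Therefore
\[
\mean\norm{\dot U(\cdot+h)}^2\lesssim\Lambda^{-1/6}k^3 .
\]
Lemma \ref{lem:equi}, applied now to $\zeta$ itself, and \eqref{eq:Lsmall} give the same bound for $\dot Z$, because $k^2/T\le k^3/\Lambda^3$. As $V$ is nonincreasing,
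\[
V(t_1+T+h)\le\mean V(\cdot+h)\lesssim\Lambda^{-1/6}k^3 .
\]
Fix $\Lambda$ so large that this bound is at most $k^3/8$. The elapsed time $\tau+T+h$ is then at most $C/k$.
\end{proof}

\begin{theorem}\label{thm:det}
Assume (A1) and (A2), and put $\phi(t)=1/t+s_0$. For every partition, every $h\in[0,h_0]$, every node $j$ and every time $t>0$,
\begin{gather*}
V(t)\lesssim\phi(t)^3,\qquad |u_j(t)-u^*|\lesssim\phi(t),\\
F(u_j(t))-F(u^*)+D(\theta(t))\lesssim\phi(t)^2,\\
\norm{LU(t)}\lesssim\phi(t)^{3/2},\qquad
\Pn(\theta(t)\ne\theta^*)\lesssim\phi(t).
\end{gather*}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:contract} successively with $k_l=2^{-l}k_0$, as long as $k_l\ge\Lambda s_0$. The level $V\le k_l^3$ is reached by time $h+\sum_{i<l}C/k_i\lesssim1/k_l$. This proves the bound on $V$. The bounds on $u_j$, $D$ and $LU$ follow from \eqref{eq:error} and \eqref{eq:P}.

In \eqref{eq:excess}, only samples with $|r_i|\le2|e|$ contribute, and each contributes at most $4|e|$. So (A1) gives $F(u)-F(u^*)\lesssim(|e|+s_0)^2$, which proves the bound on $F$.

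Finally, let $|r_i|\ge C\phi(t)$ with $C$ large. Throughout $(t/2,t]$, the input \eqref{eq:input} has the sign of $r_i$ and magnitude at least $2/t$. Hence $\theta_i(t)=\theta_i^*$. By (A1), the other samples form a fraction $O(\phi(t))$.
\end{proof}

\begin{remark}
Some hypothesis such as (A1) is needed. Take $m=d=1$ and $\lambda<1$, with half of the samples equal to $(1,1)$ and half equal to $(-1,-1)$. For small $\epsilon$, the flow has the solution $w=1$, $b=\epsilon\cos t$, $\theta_i=\lambda-y_i\epsilon\sin t$. It never converges, however large $n$ is.
\end{remark}

\subsection{Large random datasets and sharpness of the rates}\label{sec:random}
Consider the SVM \eqref{eq:svm}, with $n\ge2$ independent samples from a law $\mathbb P$. Let $F_\infty$ be the expected objective, and suppose that it has a minimizer $u_\infty=(w_\infty,b_\infty)$. Write $q_u=1-y(w^Tx+b)$. The law is assumed to satisfy the following, for some $M_0>0$, some $\kappa_0,\delta_0\in(0,1]$, a label $y_0$, and all intervals $J$.
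\begin{itemize}
\item[(P1)] $\mathbb P(q_u\in J)\le M_0|J|$ if $|w-w_\infty|\le\delta_0$.
\item[(P2)] $\mathbb P(y=y_0,\ q_u\in J)\ge\kappa_0|J|$ if $|u-u_\infty|\le\delta_0$ and $J\subset[-\delta_0,\delta_0]$.
\end{itemize}
Both conditions hold if $w_\infty\ne0$, the two classes have bounded densities, and the following is true.
\begin{itemize}
\item[(P3)] The class $y_0$ has a density bounded below by a positive constant on a ball whose center $x_0$ lies on its margin, that is, $y_0(w_\infty^Tx_0+b_\infty)=1$.
\end{itemize}

Two standard facts are used; see \cite[Secs.~3 and 5]{bbl}. Each holds with probability at least $1-n^{-2}$. First, for a class of sets of VC dimension $O(d)$, all its members $A$ satisfy
\begin{equation}\label{eq:vc}
\tfrac12\mathbb P(A)-\gamma\le\Pn(A)\le2\mathbb P(A)+\gamma,
\end{equation}
where $\gamma=Cd\log n/n$. It is applied to sets that prescribe the label and confine $x$ to a slab and a coordinate box. Second, symmetrization, contraction and the bounded differences inequality show that the oscillation of $F-F_\infty$ on the unit ball about $u_\infty$ is at most $C\sqrt{\log n/n}$, with $C$ absolute.

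\begin{proposition}\label{prop:random}
Assume (P1), (P2) and $n\ge Cd\log n$. With probability at least $1-1/n$, the function $F$ has a minimizer, and every minimizer satisfies $|u^*-u_\infty|\lesssim(\log n/n)^{1/4}$. It also satisfies (A1) and (A2) with $s_0=16\gamma/\kappa_0$, and
\begin{equation}\label{eq:many}
\Pn(y=y_0,\ r\in J)\ge\kappa_0|J|/4
\end{equation}
for all intervals $J\subset[-\delta_0,\delta_0]$ with $|J|\ge s_0/4$. All constants depend only on $\lambda,M_0,\kappa_0,\delta_0$.
\end{proposition}
\begin{proof}
It is shown first that \eqref{eq:many} implies (A2). Let $e=(e_w,e_b)$ with $s_0\le|e|\le\delta_0$. If $|e_w|\ge|e|/4$, then \eqref{eq:excess} is at least $\lambda|e|^2/32$.

Otherwise $|e_b|\ge3|e|/4$. For every sample with label $y_0$, the number $a_i^Te$ then has the sign $\varsigma$ of $y_0e_b$ and magnitude at least $|e|/2$. If in addition $\varsigma r_i\in(0,|e|/4]$, then $q_ir_i<0$ and $|q_i|\ge|e|/4$. So \eqref{eq:excess} is at least $\kappa_0|e|^2/64$.

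The same argument applies to $F_\infty$, with (P2) in place of \eqref{eq:many}. It gives $F_\infty(u)-F_\infty(u_\infty)\gtrsim|u-u_\infty|^2$ for $|u-u_\infty|\le\delta_0$. By the oscillation bound, $F$ exceeds $F(u_\infty)$ on a sphere of radius $C(\log n/n)^{1/4}\le\delta_0/2$ about $u_\infty$. By convexity, minimizers of $F$ exist and all lie inside this sphere.

Now \eqref{eq:many} follows from (P2) and \eqref{eq:vc}. Similarly, (A1) follows from (P1) and \eqref{eq:vc}, with $M=4M_0+2$ and $\delta=\frac12\delta_0\min\{1,\sqrt\lambda\}$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (P1), (P2) and $n\ge Cd\log n$. With probability at least $1-1/n$, the following hold for every partition and every $h\in[0,h_0]$, with constants independent of $n$ and $d$.
\begin{enumerate}
\item The bounds of Theorem \ref{thm:det} hold for all $t>0$ with
\[
\phi(t)=\frac1t+\frac{d\log n}{n}.
\]
\item For every $T\in[C,\,cn/(d\log n)]$, there are an initial state of norm at most $C$ and a time $t\in[cT,T]$ such that $\norm{U(t)-U^*}\ge c/T$.
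\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem \ref{thm:det} and Proposition \ref{prop:random}.

For part 2, put $s=1/T$, so that $s\ge s_0$ and $s$ is small. By \eqref{eq:many}, there are sets $I,I'$ of samples with label $y_0$, of equal size $\ell\ge\kappa_0sn/4$, such that $r_i\in[s,2s]$ on $I$ and $r_i\in[-9s,-8s]$ on $I'$. Let $\theta_i(0)=\frac12$ on $I\cup I'$, and $\theta_i(0)=\theta_i^*$ elsewhere.

The vector $\En[(\theta(0)-\theta^*)a]$ has norm $O(s)$ by (A1), and its bias coordinate is zero. It therefore equals $Re_0$ for some $e_0$ with $|e_0|\lesssim s$. Start every node at $u^*+e_0$. The blocks of $B^*Z(0)-QU(0)$ sum to zero, so a bounded choice of $\alpha(0)$ makes this vector vanish.

Initially, then, $U$ and $\alpha$ are at rest. Only multipliers with $|r_i|\lesssim s$ move, and they do so at speed $O(s)$. Hence $V(h)\lesssim s^3$. By Propositions \ref{prop:pass} and \ref{prop:error}, $V\lesssim s^3$ and $\norm{U-U^*}\lesssim s$ at all later times. In particular, multipliers with $|r_i|>Cs$ never move, and the others form a fraction $O(s)$.

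Let $t_*$ be the first time with $t_*\ge1/(16s)$. Then $t_*\le1/(8s)$. Suppose that $\norm{U-U^*}\le\epsilon s$ on $[\epsilon/s,t_*]$. Then
\[
\int_0^{t_*}\norm{U+h\dot U-U^*}\lesssim\epsilon+\sqrt s .
\]
By \eqref{eq:compare}, $\theta_i(t_*)$ is within $O(\epsilon+\sqrt s)$ of the value $\theta_i(0)+r_it_*$ clipped to $[0,1]$. This value is at most $\frac34$ on $I$. Everywhere else, including $I'$, it equals $\theta_i^*$. Consequently
\[
y_0\,\En[(\theta(t_*)-\theta^*)y]\le-\frac{\kappa_0s}{16}+Cs(\epsilon+\sqrt s).
\]
But the bias coordinate of \eqref{eq:sum} shows that the left side is $O(s^{3/2})$ in absolute value. This is a contradiction when $\epsilon$ and $s$ are below suitable constants.
\end{proof}

The initial state in part 2 depends on $T$. The next result applies to the usual initial states, such as $\zeta(0)=0$, and holds at every time in its range. Its constants may depend on $d$ and on the law $\mathbb P$.

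\begin{theorem}\label{thm:exact}
Assume (P1)--(P3). Let the partition be independent of the data, and let the multipliers within each node start from a common value. For large $n$, with probability at least $1-2/n$, the following holds for all $h\in[0,h_0]$ and all times $C\le t\le cn/(\log n)^d$:
\begin{gather*}
V(t)\asymp t^{-3},\qquad D(\theta(t))\asymp t^{-2},\\
\norm{\theta(t)-\theta^*}^2\asymp\Pn(\theta(t)\ne\theta^*)\asymp t^{-1}.
\end{gather*}
\end{theorem}
\begin{proof}
In this range $s_0t$ can be made as small as desired by decreasing $c$. The upper bounds thus follow from Theorem \ref{thm:main}. By \eqref{eq:error} and \eqref{eq:l1}, all the lower bounds follow from $\norm{\theta(t)-\theta^*}^2\gtrsim1/t$. This is proved by pairing similar samples on opposite sides of the margin.

Some node holds at least $n/m$ samples, and these are independent with law $\mathbb P$. Apply \eqref{eq:vc} also to them. By (P1), $w_\infty\ne0$. Choose coordinates $x=(x',x_d)$ with $w_\infty$ along the last axis.

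Put $s=1/(8t)$ and $\omega=c_1/\log t$. Divide a small fixed cube about $x_0'$ into $\asymp\omega^{1-d}$ cubes of side $\asymp\omega$; if $d=1$ there is a single cell. Above each of them consider the two sets
\[
\{y=y_0,\ 0<r\le s\},\qquad\{y=y_0,\ -s\le r<0\}.
\]
For large $n$ and $t$, the point $u^*$ is close to $u_\infty$ and $s$ is small. Both sets then lie in the ball of (P3), each has probability $\gtrsim s\omega^{d-1}$, and their union has diameter $O(\omega+s)$.

For $t\le cn/(\log n)^d$, this probability exceeds any fixed multiple of $\log n/n$ once $c$ is small. So each set contains $\gtrsim ns\omega^{d-1}$ samples of the chosen node. Pairing within each cell gives $\gtrsim ns$ disjoint pairs $(i,i')$ on one node with
\begin{gather*}
\theta_i^*=1,\qquad\theta_{i'}^*=0,\\
|r_i-r_{i'}|\le2s,\qquad|a_i-a_{i'}|\lesssim\omega+s .
\end{gather*}
By Theorem \ref{thm:main} and boundedness, $\int_0^t\norm{U+h\dot U-U^*}\lesssim\log t$. Hence \eqref{eq:input} and \eqref{eq:compare} give
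\[
|\theta_i(t)-\theta_{i'}(t)|\le2st+C(\omega+s)\log t\le\tfrac12,
\]
provided that $c_1$ was chosen small and $t$ is large. In every pair, at least one multiplier is therefore at distance at least $\frac14$ from its optimal value. This gives $\norm{\theta(t)-\theta^*}^2\gtrsim s$.
\end{proof}

\begin{remark}
For fixed $d$, the two theorems separate two time scales. If $t/\sqrt n\to\infty$, then $\sqrt n\,(u_j(t)-u^*)\to0$ in probability, so every node inherits the limiting distribution of the pooled SVM studied in \cite{koo}. Settling the multipliers takes time at least $cn/(\log n)^d$. In particular, an exponential estimate $\norm{\theta(t)-\theta^*}\le n^{O(1)}e^{-\rho t}$ can hold only with $\rho\lesssim(\log n)^{d+1}/n$.
\end{remark}

Theorem \ref{thm:det} allows $R=0$. On a single node the Lagrangian is then bilinear, and the projections are the only source of damping in the flow.

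\begin{corollary}\label{cor:lp}
Let $(a_i,g_i)$ be independent and identically distributed, with $|a|\le2$, $|g|\le1$, $\mathbb E[aa^T]\succ0$ and $g=a^Tu_\infty+\xi$. Suppose that $\xi$ is independent of $a$, has median zero, and has a bounded density that is bounded below near zero. Write the linear program $\min_u\En|g-a^Tu|$ in the form \eqref{eq:F} with $R=0$, by entering each observation with both signs. Then, for large $n$ and with probability at least $1-1/n$, the bounds of Theorem \ref{thm:det} hold with $s_0=C\log n/n$, where the constants may depend on the law.
\end{corollary}
\begin{proof}
Conditioning on $a$ gives $\mathbb P(|g-a^Tu|\le s)\lesssim s$ for every $u$. So (A1) follows from \eqref{eq:vc}.

Since $a$ is bounded and $\mathbb E[aa^T]\succ0$, there is $c_2>0$ such that $\mathbb P(|a^Te|\ge c_2|e|)\ge c_2$ for every $e$. For $u$ near $u_\infty$ and small $e\neq0$, the event
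\[
|a^Te|\ge c_2|e|,\qquad
0<(g-a^Tu)\operatorname{sign}(a^Te)\le\tfrac12c_2|e|
\]
thus has probability $\gtrsim|e|$. These events form a VC class. When $u$ is the minimizer, each observation in the event contributes at least $c_2|e|/2$ to the sum in \eqref{eq:excess}. As in Proposition \ref{prop:random}, this gives quadratic growth of $F_\infty$, then closeness of $u^*$ to $u_\infty$, and then (A2).
\end{proof}

\section{Conclusions}\label{sec:concl}
On a large regular dataset, the primal-dual gradient flow for distributed support vector machines obeys a power law whose constants do not depend on the number of samples. The classifier error is $O(1/t)$ down to the scale $d\log n/n$, and the Krasovskii storage function is of exact order $t^{-3}$ until $t$ is nearly $n$. The same holds for PDHG with a constant step. The analysis does not describe the motion below the scale $d\log n/n$, and it does not cover dynamics that keep the slack variables as states.

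\end{document}
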